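\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\pr}{P}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{var}
\newcommand{\ml}{\mathrm{ML}}
\newcommand{\vs}{\mathrm{VS}}

\begin{document}

\begin{center}
{\LARGE\bf A Short Proof of Model Robustness for G-Computation with Variable Selection in Hybrid Control Studies}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.35cm}
\centerline{\bf Abstract}

A hybrid control study adds external control subjects to a randomized trial, and may thereby gain precision or incur bias. Zhang, Han and Zhang showed that g-computation, with an adaptive lasso penalty on the differences between the two control groups, is consistent and asymptotically normal even when its regression models are wrong. Their proof imports an oracle theorem for the misspecified adaptive lasso and continues with empirical process theory. This article proves their result from first principles, with no additional assumptions. The core of the proof is one inequality, which compares the penalized likelihood at the linearized oracle estimator with its values on a small surrounding sphere. The divergent part of the penalty has a favorable sign in this comparison and can be discarded. No selection consistency, epi-convergence or Donsker condition is needed.

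\section{Introduction}

External control data can make a randomized controlled trial (RCT) more informative. However, external and internal controls may have different outcome distributions even after adjustment for baseline covariates. It is therefore desirable to borrow information in a way that preserves the validity conferred by randomization.

Several authors approach this problem by estimating the discrepancy between the two control groups and penalizing it \cite{c23,g25}. Zhang, Han and Zhang \cite{zhz} study g-computation with variable selection (GC-VS), in which the discrepancy is a vector of interaction coefficients in a generalized linear model and the penalty is the adaptive lasso \cite{z06}. Their main result, Proposition 1, states that with a canonical link the GC-VS estimators are asymptotically normal around the true trial parameters, whether or not the working models are correct.

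Most of the difficulty of that result lies in the behavior of the penalized coefficients. In \cite{zhz} this is supplied by Theorem 1 of Lu, Goldberg and Fine \cite{lu12}, together with M-estimation theory for the unpenalized estimators. The g-computation average is then split into three terms, one of which is controlled by a Donsker assumption.

In this article, we replace these ingredients with a first-order expansion and one inequality. The inequality treats the maximum likelihood, oracle and adaptive lasso estimators at once, and the expansion also takes care of the g-computation average. The only limit theorems used are the law of large numbers, the central limit theorem, dominated convergence, Slutsky's lemma and the delta method. The argument builds on the convexity method of Pollard \cite{p91} and Hjort and Pollard \cite{hp93}.

Section \ref{sec:meth} recalls the method, states the results and relates the proof to earlier ones. Section \ref{sec:disc} notes some consequences and limitations. Appendix A contains the entire proof, and Appendix B verifies that its conditions follow from those of \cite{zhz}.

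\section{Methodology}\label{sec:meth}

\subsection{Basic Notations}

The setting is that of \cite{zhz}. The data are $n$ independent copies of $O=(Z,X,A,Y)$, where $Z$ indicates membership in the RCT, $X$ is a covariate vector, $A$ indicates the experimental treatment, and $Y=Y(A)$ is the observed one of two potential outcomes. External subjects are untreated, so $A=AZ$. Given $Z=1$, randomization makes $A$ independent of $(X,Y(0),Y(1))$. Both $\tau=\pr(Z=1)$ and $\pi=\pr(A=1|Z=1)$ lie in $(0,1)$. The estimands are
$$
\mu_a=\E\{Y(a)|Z=1\}\quad(a=0,1),\qquad \delta=g(\mu_1)-g(\mu_0),
$$
where $g$ is differentiable at $\mu_0$ and $\mu_1$. We write $W=(1,X')'$, $J$ for the dimension of $W$, $P_n$ for the sample average, and a dot for differentiation.

\subsection{The GC-VS Method}

The working models are generalized linear models with a canonical link:
\begin{align}
\E(Y|A=0,Z,X)&=h\big(W'\beta+(1-Z)W'\gamma\big),\label{m0}\\
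\E(Y|A=1,Z=1,X)&=h(W'\alpha).\label{m1}
\end{align}
Neither is assumed to be correct. Here $h=\dot b$, where $b$ is the cumulant function of the working exponential family. The function $b$ is convex, smooth in the interior of the natural parameter space, and $+\infty$ outside that space.

It is convenient to view the two models as one. Put
$$
\theta=(\alpha',\beta',\gamma')',\qquad D=\big(AW',(1-A)W',(1-Z)W'\big)',
$$
and define the log-likelihood and the score of one observation by
$$
\ell_n(\theta)=nP_n\{YD'\theta-b(D'\theta)\},\qquad s(\theta)=D\{Y-h(D'\theta)\}.
$$
The function $\ell_n$ is concave. It is the sum of the log-likelihoods of \eqref{m0} and \eqref{m1}, which share no parameters, so joint and separate fitting give the same estimates.

Let $(\widehat\alpha^\ml,\widehat\beta^\ml,\widehat\gamma^\ml)$ maximize $\ell_n$, and let $(\widehat\alpha^\ml,\widehat\beta^\vs,\widehat\gamma^\vs)$ maximize
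\begin{equation}\label{alasso}
\ell_n(\theta)-\lambda_n\sum_{j=1}^J|\widehat\gamma_j^\ml|^{-1}|\gamma_j|.
\end{equation}
We use the conventions $1/0=\infty$ and $\infty\cdot0=0$, and absorb any dispersion factor into $\lambda_n$. As in \cite{zhz}, we assume throughout that
\begin{equation}\label{tune}
\lambda_n\to\infty,\qquad\lambda_n/\sqrt n\to0.
\end{equation}
If $\lambda_n$ depends on the data, these limits need only hold in probability. The GC-VS estimators are
$$
\widehat\mu_0=\frac{P_n\{Zh(W'\widehat\beta^\vs)\}}{P_nZ},\qquad
\widehat\mu_1=\frac{P_n\{Zh(W'\widehat\alpha^\ml)\}}{P_nZ},\qquad
\widehat\delta=g(\widehat\mu_1)-g(\widehat\mu_0).
$$

\subsection{Asymptotic Theory}

Let $\theta^*$, with blocks $\alpha^*,\beta^*,\gamma^*$, solve $\E s(\theta^*)=0$, and put
$$
H=\E\{\dot h(D'\theta^*)DD'\},\qquad U=\sqrt nP_ns(\theta^*).
$$
Index sets used as subscripts select sub-vectors and sub-matrices. The first result describes the maximizer of the likelihood under any weighted lasso penalty in which each weight either vanishes or diverges. Conditions (C1)--(C3) are moment and nonsingularity conditions listed at the start of Appendix A.

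\begin{lem}\label{lem}
Assume (C1) and (C2). Let $S\subset\{1,\dots,3J\}$ be such that $\theta_k^*=0$ for $k\notin S$. Let $w_k=w_{nk}\in[0,\infty]$ be random weights that converge in probability to $0$ for $k\in S$ and to $\infty$ for $k\notin S$. Then
\begin{equation}\label{obj}
\ell_n(\theta)-\sqrt n\sum_kw_k|\theta_k|
\end{equation}
has a maximizer with probability tending to one, and any maximizer $\widehat\theta$ satisfies
$$
\sqrt n(\widehat\theta-\theta^*)=T+o_p(1),\qquad\text{where}\quad T_S=(H_{SS})^{-1}U_S,\quad T_{S^c}=0.
$$
\end{lem}

Let $\mathcal J=\{j:\gamma_j^*\ne0\}$, and let $S_0$ index the coordinates $(\alpha,\beta,\gamma_{\mathcal J})$ of $\theta$. The oracle estimator maximizes $\ell_n$ subject to $\gamma_j=0$ for $j\notin\mathcal J$. Define $\phi(O)$ and $\psi(O)$ as the $\alpha$-block and the $\beta$-block of
$$
(H_{S_0S_0})^{-1}s_{S_0}(\theta^*).
$$
The proof shows that these are the influence functions of $\widehat\alpha^\ml$ and of the oracle estimator of $\beta$, which is how they are defined in \cite{zhz}. With $r(\beta)=\E\{\dot h(W'\beta)W|Z=1\}$, put
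\begin{align*}
\xi_0&=\tau^{-1}Z\{h(W'\beta^*)-\mu_0\}+r(\beta^*)'\psi(O),\\
\xi_1&=\tau^{-1}Z\{h(W'\alpha^*)-\mu_1\}+r(\alpha^*)'\phi(O).
\end{align*}

\begin{prop}[Zhang, Han and Zhang \cite{zhz}]\label{prop}
Under (C1)--(C3), with either or both of \eqref{m0} and \eqref{m1} possibly misspecified:
\begin{description}
\item{(a)} $\sqrt n(\widehat\mu_0-\mu_0)$ converges in distribution to $N(0,\var\xi_0)$;
\item{(b)} $\sqrt n(\widehat\delta-\delta)$ converges in distribution to $N\big(0,\var\{\dot g(\mu_1)\xi_1-\dot g(\mu_0)\xi_0\}\big)$.
\end{description}
\end{prop}

The idea behind Lemma \ref{lem} is to start from the expected answer $\theta^*+T/\sqrt n$ and check that moving away from it does not pay. On the $\sqrt n$ scale, the likelihood and the penalty both have negligible slope there along the coordinates in $S$. Along the other coordinates, the likelihood has bounded slope while the penalty rises with divergent slope. The curvature of the likelihood therefore makes every step of a fixed length a loss.

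\subsection{Connections with Other Proofs}

The only earlier proof of Proposition \ref{prop} known to us is that of \cite{zhz}, which takes the oracle theorem of \cite{lu12} as given. There are two standard ways to prove an oracle theorem of this kind. Fan and Li \cite{fl01} proceed in three stages: a root-$n$ rate from a sphere centered at the true parameter, a proof that null coefficients are estimated as exact zeros, and an expansion of the penalized score equations. Centering the sphere at $\theta^*+T/\sqrt n$ lets the first stage deliver the final expansion, so the other two disappear.

The shortest earlier argument known to us is that of Zou \cite{z06}, given for correctly specified models. It finds a limit of the localized objective, which is infinite off a subspace, and transfers the convergence to the optimizer by the epi-convergence results of Geyer \cite{g94} and Knight and Fu \cite{kf00}. Its conclusion is a limit law for the coefficients, whereas Proposition \ref{prop} requires their joint behavior with an average over the trial covariates. The proof below takes no limit of the penalized objective and needs no theorem on convergence of optimizers. It gives a linear representation directly, and it also supplies the rate of the initial estimator $\widehat\gamma^\ml$.

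Several ingredients are borrowed. Surrounding the optimizer of a quadratic approximation by a small sphere, and then using convexity, is the method of \cite{p91} and \cite[Lemma 2]{hp93}. The Basic Corollary of \cite{hp93} gives the unpenalized case of Lemma \ref{lem}, but its hypothesis of a negligible remainder excludes divergent weights. Comparing a penalty weight with the score in a null coordinate is familiar from \cite{fl01} and from the primal--dual witness construction \cite{w09}. The intercept identity that centers the estimators at $\mu_0$ and $\mu_1$ is used as in \cite{zhz} and is well known for RCTs \cite{m09}. Our contribution is to combine these ideas into the single inequality (A.2), and to obtain the whole proposition from it and the expansion (A.1).

\section{Discussion}\label{sec:disc}

The proof separates the two reasons for the robustness of GC-VS. Concavity makes the penalized fit follow the oracle fit, and the intercept, together with randomization, makes the average prediction asymptotically unbiased for the trial mean. Neither involves the correctness of a regression model.

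Selection consistency is not used, but it follows at little cost. If $k\notin S$ and $\widehat\theta_k\ne0$ in Lemma \ref{lem}, stationarity in that coordinate requires $w_k=|\sqrt nP_ns_k(\widehat\theta)|$. The left side diverges and the right side is $O_p(1)$ by (A.1), so this event has vanishing probability. Nonzero coefficients are retained because $\widehat\theta$ is consistent.

Like the original result, Proposition \ref{prop} concerns a fixed data distribution. It gives no uniform guarantee over interactions that shrink with $n$, a regime in which the adaptive lasso can be far from normal \cite{ps09}. Nor does it address whether a cross-validated $\lambda_n$ satisfies \eqref{tune}.

\section*{Appendix A: Proofs}

The regularity conditions are as follows.
\begin{description}
\item{(C1)} $\E s(\theta^*)=0$, $\E\|s(\theta^*)\|^2<\infty$, and $H$ is nonsingular (hence positive definite, since $\dot h\ge0$).
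\item{(C2)} For some ball $B$ centered at $\theta^*$, almost surely $D'\theta$ is interior to the natural parameter space for all $\theta\in B$, and $\E\{\sup_{\theta\in B}\dot h(D'\theta)\|D\|^2\}<\infty$.
\item{(C3)} $Zh(W'\alpha^*)$ and $Zh(W'\beta^*)$ are square-integrable.
\end{description}

We use one expansion. Let $f(\theta)$ be a function of $O$ that is continuously differentiable in $\theta\in B$, with $\E\sup_B\|\dot f\|<\infty$. Then, for any $K=O_p(1)$,
\begin{equation}\tag{A.1}
\sqrt nP_nf(\theta^*+t/\sqrt n)=\sqrt nP_nf(\theta^*)+\E\{\dot f(\theta^*)\}t+o_p(1)
\end{equation}
uniformly in $\|t\|\le K$. It suffices to check this for constant $K$. By the mean value inequality, the remainder is then at most
$$
K\big\|P_n\dot f(\theta^*)-\E\dot f(\theta^*)\big\|+KP_n\sup_{\|\theta-\theta^*\|\le K/\sqrt n}\|\dot f(\theta)-\dot f(\theta^*)\|.
$$
The first term tends to zero by the law of large numbers, and the mean of the second tends to zero by dominated convergence.

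\subsection*{Proof of Lemma \ref{lem}}

By the central limit theorem, $U$, $T$ and $G=U-HT$ are $O_p(1)$. By the definition of $T$, $G_S=0$. At $\theta=\theta^*+t/\sqrt n$, the objective \eqref{obj} is the concave function
$$
M(t)=\ell_n(\theta^*+t/\sqrt n)-\sum_kw_k|\sqrt n\theta_k^*+t_k|.
$$
Fix $\epsilon>0$. We work on the event, of probability tending to one, that $w_k<\infty$ for $k\in S$ and $\theta^*+t/\sqrt n\in B$ whenever $\|t-T\|\le\epsilon$. On this event $M(T)$ is finite.

Consider a step from $T$ to $T+u$ with $\|u\|=\epsilon$. By (A.1) with $f=s$, the likelihood term of $M$ has gradient $U-Ht+o_p(1)$, uniformly in $\|t-T\|\le\epsilon$. Integrating along the step, this term changes by $u'G-u'Hu/2+o_p(1)$. For $k\in S$, the $k$th penalty term falls by at most $w_k|u_k|$. For $k\notin S$, it rises by exactly $w_k|u_k|$, because $\theta_k^*=T_k=0$. Hence, uniformly in $\|u\|=\epsilon$,
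\begin{equation}\tag{A.2}
M(T+u)-M(T)\le-\tfrac12u'Hu+\sum_{k\in S}w_k|u_k|-\sum_{k\notin S}(w_k-|G_k|)|u_k|+o_p(1).
\end{equation}
The first sum is $o_p(1)$. The second is nonnegative for all $u$ with probability tending to one, since there $w_k$ diverges and $G_k=O_p(1)$. As $H$ is positive definite, with probability tending to one we have $M<M(T)$ on the whole sphere $\|t-T\|=\epsilon$.

Then $M<M(T)$ outside the sphere as well: if $M(t)\ge M(T)$, concavity gives $M\ge M(T)$ on the segment from $T$ to $t$, which therefore cannot meet the sphere. Being upper semicontinuous on the closed ball, $M$ attains its maximum there. Thus maximizers exist, and all lie within $\epsilon$ of $T$. \qed

\subsection*{Proof of Proposition \ref{prop}}

Lemma \ref{lem}, with zero weights and $S$ the full index set, gives $\widehat\gamma^\ml=\gamma^*+O_p(n^{-1/2})$. The objective \eqref{alasso} has the form \eqref{obj}, with zero weights on $\alpha$ and $\beta$ and with weight
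$$
\frac{\lambda_n}{\sqrt n\,|\widehat\gamma_j^\ml|}
$$
on $\gamma_j$. By \eqref{tune}, this weight tends in probability to $0$ for $j\in\mathcal J$, and to $\infty$ for $j\notin\mathcal J$, where its denominator is $O_p(1)$. Lemma \ref{lem} with $S=S_0$ now yields
\begin{equation}\tag{A.3}
\begin{aligned}
\sqrt n(\widehat\alpha^\ml-\alpha^*)&=\sqrt nP_n\phi+o_p(1),\\
\sqrt n(\widehat\beta^\vs-\beta^*)&=\sqrt nP_n\psi+o_p(1).
\end{aligned}
\end{equation}
The oracle estimator corresponds to weights $0$ on $S_0$ and $\infty$ elsewhere, so it has the same expansion. This identifies $\phi$ and $\psi$ with the functions in \cite{zhz}.

\subsubsection*{Part (a)}

Let $f(\theta)=Z\{h(W'\beta)-\mu_0\}$. Subtract the $\gamma$-intercept component of $\E s(\theta^*)=0$ from the $\beta$-intercept component. By randomization, the result is
$$
0=\E\big[Z(1-A)\{Y-h(W'\beta^*)\}\big]=-(1-\pi)\E f(\theta^*).
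$$
Thus $\xi_0$ has mean zero, and it has finite variance by (C1) and (C3).

Randomization also shows that $\E\sup_B\|\dot f\|=(1-\pi)^{-1}\E\{(1-A)\sup_B\|\dot f\|\}$. This is finite by (C2), because $D'\theta=W'\beta$ and $\|D\|=\|W\|\ge1$ for internal controls. Hence (A.1) and (A.3) give
$$
(P_nZ)\sqrt n(\widehat\mu_0-\mu_0)=\sqrt nP_n\big[Z\{h(W'\widehat\beta^\vs)-\mu_0\}\big]=\tau\sqrt nP_n\xi_0+o_p(1).
$$
Since $P_nZ\to\tau$, we obtain $\sqrt n(\widehat\mu_0-\mu_0)=\sqrt nP_n\xi_0+o_p(1)$, and the central limit theorem applies.

\subsubsection*{Part (b)}

Take $f(\theta)=Z\{h(W'\alpha)-\mu_1\}$. The $\alpha$-intercept component of $\E s(\theta^*)=0$ reads $-\pi\E f(\theta^*)=0$. The argument of Part (a), with $A$ and $\pi$ in place of $1-A$ and $1-\pi$, shows that $\xi_1$ has mean zero and finite variance and that $\sqrt n(\widehat\mu_1-\mu_1)=\sqrt nP_n\xi_1+o_p(1)$. By the delta method,
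$$
\sqrt n(\widehat\delta-\delta)=\sqrt nP_n\{\dot g(\mu_1)\xi_1-\dot g(\mu_0)\xi_0\}+o_p(1),
$$
and the central limit theorem completes the proof. \qed

\section*{Appendix B: Comparison of Regularity Conditions}

This appendix is not needed for the proof. It confirms that no generality has been lost. Three groups of assumptions are made in \cite[Appendix A]{zhz}:
\begin{description}
\item{(i)} the conditions for asymptotic linearity in Chapter 5 of van der Vaart \cite{v98}, for both working models;
\item{(ii)} the conditions of \cite[Theorem 1]{lu12};
\item{(iii)} the Donsker property, with square-integrable envelopes, for $h(W'\alpha)$ and $h(W'\beta)$ near $\alpha^*$ and $\beta^*$.
\end{description}
The envelopes in (iii) give (C3). We show that (i) gives (C1) and (C2), so that neither (ii) nor the Donsker property is required.

The chapter offers alternative sets of hypotheses. Each requires a criterion defined near $\theta^*$, a square-integrable score at $\theta^*$ (assumed or implied), and a nonsingular curvature matrix. Once (C2) holds, differentiation under the expectation identifies that matrix with $H$ up to sign, which gives (C1). Each set also contains one of the three local bounds below, and these pass from the two models to their sum. Since $\|\dot s(\theta)\|=\dot h(D'\theta)\|D\|^2$, condition (C2) asks for an integrable envelope for $\dot s$.

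In Theorem 5.21, the score is Lipschitz in $\theta$ with a square-integrable constant, and that constant is such an envelope. In Theorem 5.41, $\dot s(\theta^*)$ is integrable and the second derivatives of $s$ have an integrable envelope, so the mean value inequality provides one for $\dot s$.

In Theorems 5.23 and 5.39, the log-likelihood of one observation is Lipschitz with a square-integrable constant $F$. Thus, for some $\epsilon>0$, $\|s(\theta)\|\le F$ whenever $\|\theta-\theta^*\|\le2\epsilon$. Fix the observation and a $\theta$ within $\epsilon$ of $\theta^*$, and put
$$
\eta=D'\theta,\qquad a=\epsilon\|D\|,\qquad\Delta=h(\eta+a)-h(\eta-a).
$$
Comparing the scores at $\theta\pm\epsilon D/\|D\|$ shows that $a\Delta\le2\epsilon F$. Let $V$ be a centered draw from the working family with natural parameter $\eta$. We take the dispersion to be one, as another value only changes constants. Then $\E V^2=\dot h(\eta)$ and, since $h$ is increasing,
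$$
\log\E e^{\pm aV}=b(\eta\pm a)-b(\eta)\mp ah(\eta)\le a\Delta.
$$
Jensen's inequality for the convex function $x\mapsto\cosh\sqrt x$ gives
$$
\tfrac12\exp\{a\dot h(\eta)^{1/2}\}\le\cosh\{a\dot h(\eta)^{1/2}\}\le\E\cosh(aV)\le e^{2\epsilon F}.
$$
Therefore $\dot h(D'\theta)\|D\|^2\le(2F+\epsilon^{-1}\log2)^2$, which is integrable, and (C2) holds in this case too.

\end{document}
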